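# HEAVY-TAILED REGRESSION COEFFICIENTS ARE RARELY DECEPTIVE, WHATEVER THE DESIGN

Claude

*Autonomous unpublished manuscript*

Empirical Bayes confidence balls in sparse regression have oracle size for any design, but their coverage is guaranteed only under an excessive bias restriction. We ask how often this restriction holds when the predictors are arbitrarily correlated. We show that it holds with high probability, uniformly over all designs and noise levels, when the coefficients are independent heavy-tailed scale mixtures of normals, such as Cauchy or horseshoe variables. The reason is that the best $k$-term approximation error then decreases, in relative terms, at least at the power rate given by the tail index, in any design. Within normal scale mixtures the tail condition is necessary, even if arbitrary confidence balls of oracle size are allowed. For stable coefficients we also find the exact worst-case ratio of expected squared bias to expected complexity.

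**1. Introduction.** Let $Y=X\theta+\sigma\varepsilon$, where $X$ is a nonzero $n\times p$ matrix with columns $X_1,\dots,X_p$, $\sigma>0$ is known and $\varepsilon\sim N_n(0,\mathrm I)$. Let $\mathcal I$ be the family of nonempty index sets with linearly independent columns, and let $H_I$ be the projection onto the span of $\{X_j:j\in I\}$. For real $k\ge1$ put
$$
\ell(k)=\log\frac{ep}{k\wedge p},\qquad \phi(k)=(k\wedge p)\,\ell(k).
$$
For $\tau>0$, the $\tau$-oracle $I_o^\tau(\theta)$ is the minimizer in
$$
r_\tau^2(\theta)=\min_{I\in\mathcal I}\big\{\|(\mathrm I-H_I)X\theta\|^2+\tau\sigma^2\phi(|I|)\big\},
$$
with ties broken by a fixed ordering of $\mathcal I$. Write $s_\tau(\theta)=|I_o^\tau(\theta)|$ and $r=r_1$. The *excessive bias restriction* (EBR) requires $\theta$ to lie in $\Theta_{\rm eb}(t,\tau)=\{\theta:b_\tau(\theta)\le t\}$, where
$$
b_\tau(\theta)=\frac{\|(\mathrm I-H_{I_o^\tau})X\theta\|^2}{\sigma^2\phi(s_\tau(\theta))}.
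$$
Parameters with large $b_\tau$ are called *deceptive*.

Belitser and Ghosal [3] obtain a center $\hat\theta$ and a radius $\hat\rho$ from an empirical Bayes model selection (EBMS) posterior. They prove the following for a fixed, sufficiently large $\tau$. For all $t,\epsilon>0$ there are $M,L$, free of $n,p,X,\sigma$, such that
$$
\sup_{\theta\in\Theta_{\rm eb}(t,\tau)}P_\theta\big(X\theta\notin B(X\hat\theta,M\hat\rho)\big)\le\epsilon,\qquad
\sup_{\theta\in\mathbb R^p}P_\theta\big(\hat\rho>Lr(\theta)\big)\le\epsilon. \tag{1.1}
$$
Their Theorem 3, proved in the supplement to [3], gives the same for the credible ball of the model averaging (EBMA) posterior, with $M\sqrt{\log(ep)}$ in place of $M$. Some restriction on $\theta$ is unavoidable; see Li [11] and Nickl and van de Geer [12].

The design enters (1.1) only through the oracle. For $X=\mathrm I$ the EBR can be read off the ordered coefficients (Belitser and Nurushev [4], Castillo and Szabó [6]; the condition goes back to Belitser [2]). For general $X$ it concerns the solution of a best subset problem, and the order of the coefficients need not say anything about that solution. Could an unfavorable design make most parameters deceptive?

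Related conditions have been justified by showing that random parameters satisfy them. Hoffmann and Nickl [10] do this for random wavelet series, and Szabó et al. [15, Proposition 3.5] for Gaussian sequences. Recently Ohn [13] verified an EBR for neural networks at typical Hölder and compositional functions. These arguments rest on explicit rates of approximation. So do the results of Gribonval et al. [9] and Vybíral [17] on sparse approximation of random vectors in an orthonormal basis. For an unrestricted design no such rate is available, because collinearity can reduce the approximation error by any amount. We know of no earlier result of this kind that covers all designs.

We show that for heavy-tailed coefficients the answer is no, and we identify the tails for which this is true. The proof compares the approximation error with itself. If the tail index is $q$, a random $1/m$ portion of the coordinates of $\theta$ is stochastically smaller than a multiple of $m^{-1/q}\theta$. Approximate each of $m$ such portions by $k$ columns. The errors add in squares, so $mk$ columns reduce the squared error by the factor $m^{1-2/q}$. The main work is to turn this comparison of distributions into a property of a single draw.

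Section 2 states the results and Section 3 discusses them. The proofs are in Sections 4–7.

**2. Main results.** For $0<q<2$ and $A\ge1$, let $\mathcal P(q,A)$ be the class of distributions $\Pi$ of the following form. The coordinates are $\theta_j=\sqrt{v_j}\,g_j$, where $v_j\ge0$ and $g_j\sim N(0,1)$, $j\le p$, are all independent, and
$$
\Pi(|\theta_j|>ux)\ge A^{-1}u^{-q}\,\Pi(|\theta_j|>x)\qquad\text{for all }x>0,\ u\ge1,\ j\le p. \tag{2.1}
$$
The Cauchy and horseshoe laws qualify with $q=1$. The symmetric $q$-stable law and Student's law with $q$ degrees of freedom also qualify. Condition (2.1) is preserved, with the same constants, if each coordinate is given its own scale and its own point mass at zero. Thus spike and slab laws with such slabs are included at every sparsity level.

The distribution $\Pi$ serves only to measure sets of parameters, and the statistician does not know it. We write $\alpha=2/q-1$. The letters $c,C,C_1,\dots$ denote positive constants that depend at most on $q$ and $A$ and may change between occurrences.

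For $y\in\mathbb R^n$ and $k\ge0$, the best $k$-term approximation error is
$$
d_k(y)=\min\{\|y-X\beta\|:\ \beta\text{ has at most }k\text{ nonzero coordinates}\}.
$$

**Theorem 1.** *For every $X$, every $\Pi\in\mathcal P(q,A)$ and every integer $1\le k_0\le p$,*
$$
\Pi\Big(d_l^2(X\theta)\le C\Big(\frac kl\Big)^{\alpha}d_k^2(X\theta)\ \text{ for all }l\ge k\ge k_0\Big)\ge1-Ce^{-k_0/\ell(k_0)}.
$$

The exponent $\alpha$ is attained by the identity design; see (7.1). The theorem gives a polished tail property in the sense of Rousseau and Szabó [14] for the family of all subsets. It involves neither $\sigma$ nor $\tau$.

**Theorem 2.** *There are $c,t_0>0$, depending only on $q$ and $A$, such that for every $X$ and every $\Pi\in\mathcal P(q,A)$ the following hold.*

*(i) For all $\sigma,\tau>0$ and $t\ge1$, we have $\Pi(b_\tau(\theta)>\tau t)\le3t^{-c}$.*

*(ii) For every integer $1\le k_0\le p$, with $\Pi$-probability at least $1-Ce^{-k_0/\ell(k_0)}$,*
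$$
r_\tau^2(\theta)\le t_0\,\tau\sigma^2\phi\big(s_\tau(\theta)\vee k_0\big)\qquad\text{simultaneously for all }\sigma,\tau>0 .
$$
*In particular, on this event $\theta\in\Theta_{\rm eb}(t_0\tau,\tau)$ whenever $s_\tau(\theta)\ge k_0$.*

Part (i) applies to oracles of any size. Part (ii) shows that one fixed EBR constant suffices, with probability tending to one, for all oracles much larger than $\log p$.

**Corollary 1.** *Fix the procedure in (1.1) and $\epsilon>0$. There is $M=M(\epsilon,q,A)$ such that, for all $X$, $\sigma$, $\Pi\in\mathcal P(q,A)$ and $1\le k_0\le p$, the set $\mathcal D=\{\theta:P_\theta(X\theta\notin B(X\hat\theta,M\hat\rho))>\epsilon\}$ satisfies*
$$
\Pi(\mathcal D)\le\epsilon,\qquad \Pi\big(\mathcal D\cap\{s_\tau\ge k_0\}\big)\le Ce^{-k_0/\ell(k_0)}.
$$
*The same holds for the EBMA credible ball inflated by $M\sqrt{\log(ep)}$.*

The next theorem shows that the tail condition cannot be relaxed, whichever confidence ball is used. It also shows that the identity design decides the matter for all designs.

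**Theorem 3.** *Let $\xi$ be a scale mixture of centered normals, not almost surely zero. Let $\Pi_a$ be the law of a vector of $p$ independent copies of $a\xi$. The following are equivalent.*

*(a)* $\displaystyle\sup_{x>0}\frac{E(\xi^2\wedge x^2)}{x^2P(|\xi|>x)}<\infty$.

*(b) For all $\tau,\epsilon>0$ there is $t$ such that $\Pi_a(\Theta_{\rm eb}(t,\tau))\ge1-\epsilon$ for all $n,p,X,\sigma$ and $a>0$.*

*(c) For every $\epsilon>0$ there is $L$ such that, for all $n,p,X,\sigma$, some confidence ball $\hat B$ with radius $\hat R$ satisfies*
$$
\sup_{\theta\in\mathbb R^p}P_\theta(\hat R>Lr(\theta))\le\epsilon,\qquad
\sup_{a>0}\int P_\theta(X\theta\notin\hat B)\,d\Pi_a(\theta)\le\epsilon .
$$

*(d) Statement (c) holds for $\epsilon=1/4$, $\sigma=1$ and the identity designs of all dimensions.*

Condition (a) is Lévy's classical condition that $\xi$ lie outside the domain of partial attraction of the normal law. Student's law satisfies it exactly when it has fewer than two degrees of freedom. The normal and Laplace laws do not satisfy it.

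For stable laws the effect of the worst design can be computed exactly.

**Theorem 4.** *Let $0<q<2$ and $\theta_j=a_j\xi_j$, where $a_j\ge0$ and the $\xi_j$ are independent standard symmetric $q$-stable variables. For every $\tau>0$,*
$$
\sup_{n,p,X,\sigma,(a_j)}\ \frac{E\|(\mathrm I-H_{I_o^\tau})X\theta\|^2}{\sigma^2E\,\phi(s_\tau(\theta))}=\frac{\tau}{1-2^{1-2/q}} .
$$

For Cauchy coefficients, the expected squared bias of the oracle is therefore at most twice its expected penalty in every design, and the factor two is sharp.

**3. Discussion.**

*Hierarchical laws and random predictors.* The bounds in Theorems 1 and 2 are uniform over $\mathcal P(q,A)$, so they hold for mixtures of its members. Any distribution on a global scale or a sparsity level is therefore allowed. They also hold when $X$ is random and independent of $\theta$. By Fubini's theorem and Markov's inequality, if $3t^{-c}\le\epsilon^2$, then all $\theta$ outside a set of $\Pi$-probability $\epsilon$ satisfy $P_X(b_\tau(\theta)>\tau t)\le\epsilon$. This is the linear regression form of the $\epsilon$-EBR of [3], here for any distribution of the predictors. We do not treat the additive model of [3], whose oracle uses a common truncation level.

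*Arbitrary large effects.* On the event of Theorem 1, the same inequalities hold with a larger $C$ for every $\tilde\theta$ that differs from $\theta$ in at most $k_0$ coordinates. Indeed, for $k\ge k_0$ we have $d_{2l}(X\tilde\theta)\le d_l(X\theta)$ when $l\ge k_0$, and $d_{2k}(X\theta)\le d_k(X\tilde\theta)$. Hence Theorem 2(ii) survives an adversarial choice of $k_0$ coefficients.

*The signs matter.* The EBR does not transfer deterministically from the identity to other designs. Let $1<q<2$, $\sigma=1$, $N=p^{1-1/q}$ and $\theta_j=p^{-1/q}|\xi_j|$, with $\xi_j$ as in Theorem 4. For $X=\mathrm I$ signs are irrelevant, so $b_\tau(\theta)=O_P(1)$.

Now append to the identity one row with all entries $N^{-1/2}$. The correlations between columns are $1/(N+1)\to0$, and
$$
\|(\mathrm I-H_I)X\theta\|^2=\sum_{j\notin I}\theta_j^2+\frac{(\sum_{j\notin I}\theta_j)^2}{N+|I|}.
$$
Since $\|\theta\|=O_P(1)$ and $N^{-1}\sum_j\theta_j\to E|\xi_1|$, we get $\|H_IX\theta\|^2\le O_P(1)(|I|\wedge N)$ uniformly in $I$. On the other hand, $\phi(k)-\phi(1)\ge c(k\wedge N)\log p$ for $k\ge2$ and large $p$. So the oracle is a singleton with probability tending to one, and $b_\tau(\theta)$ is of order $N/\log p\to\infty$.

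*Limitations.* Our proofs use the normal mixture representation, and we make no claim for general symmetric laws. We do not know whether the factor $\ell(k_0)$ in the exponent of Theorem 1 is needed.

**4. Proof of Theorem 1.** We first prove five lemmas. The function $d_k$ is 1-Lipschitz and nonincreasing in $k$, and
$$
d_k(ay)=|a|\,d_k(y),\qquad d_{k+l}(y+z)\le d_k(y)+d_l(z). \tag{4.1}
$$
The last inequality comes from taking the union of two models, a device also used in [3]. We use the Gaussian Poincaré inequality, Gaussian concentration and the bounded differences inequality in their standard forms [5]. We also need two further results.

**(T)** (Talagrand [16, Theorem 3.1.1].) Let $v$ be a vector with independent coordinates and $S$ a closed set. Put $N(v)=\min_{a,\tilde a\in S}\#\{j:v_j\notin\{a_j,\tilde a_j\}\}$. Then $E\,2^{N(v)}\le P(v\in S)^{-2}$.

**(S)** (Cohen et al. [8, Section 4], extending Batson et al. [1].) Let $\sum_ju_ju_j'\preceq\mathrm I$ and $\sum_j\|u_j\|^2\le D$, where $D\ge1$. Then there are weights $w_j\ge0$, at most $CD$ of them nonzero with $C$ absolute, such that $\|\sum_j(w_j-1)u_ju_j'\|_{\rm op}\le1/2$.

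Write $G_K$ for a $N_n(0,K)$ vector. For deterministic $v\in[0,\infty)^p$ put
$$
K(v)=\sum_jv_jX_jX_j',\qquad f_k(v)=E\,d_k^2(G_{K(v)}).
$$
Under $\Pi$, conditionally on $v$, the vector $X\theta$ is distributed as $G_{K(v)}$.

**Lemma 1.** *If $0\preceq K_1\preceq K_2$, then for all $k,x\ge0$,*
$$
E\,d_{2k}^2(G_{K_1})\le E\,d_k^2(G_{K_2}),\qquad P(d_{2k}(G_{K_1})>x)\le2P(d_k(G_{K_2})>x), \tag{4.2}
$$
$$
P\big(d_{2k}(G_{K_1})\le\sqrt2\,x\big)\ge P\big(d_k(G_{K_2})\le x\big)^2. \tag{4.3}
$$
*Moreover, for $v,w\in[0,\infty)^p$,*
$$
f_{k+l}(v+w)\le f_k(v)+f_l(w). \tag{4.4}
$$

PROOF OF LEMMA 1. Let $G,\tilde G\sim N(0,K_1)$ and $W\sim N(0,K_2-K_1)$ be independent. Both $G+W$ and $G-W$ have law $N(0,K_2)$, and
$$
d_{2k}(G)\le\tfrac12d_k(G+W)+\tfrac12d_k(G-W).
$$
This gives (4.2).

The events $\{d_k(G+W)\le x\}$ and $\{d_k(\tilde G+W)\le x\}$ are independent and equally likely given $W$. By Jensen's inequality, their intersection has probability at least the right side of (4.3). On the intersection $d_{2k}(G-\tilde G)\le2x$, and $G-\tilde G$ is distributed as $\sqrt2\,G$. This gives (4.3).

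For (4.4), let $\varrho_k(y)=(\mathrm I-H_I)y$, where $I$ is the first set of size at most $k$, in a fixed ordering, that attains $d_k(y)$. The map $\varrho_k$ is odd. If $G_{K(v)}$ and $G_{K(w)}$ are independent, then $\varrho_k(G_{K(v)})$ and $\varrho_l(G_{K(w)})$ are therefore independent and centered. The norm of their sum is at least $d_{k+l}(G_{K(v)}+G_{K(w)})$. Taking expected squares gives (4.4). $\square$

The next two lemmas show that if a Gaussian vector is occasionally well approximated by $k$ columns, then it is usually well approximated by a multiple of $k$ columns. The first is a difference set argument of Steinhaus type.

**Lemma 2.** *If $h\ge1$ and $P(d_k(G_K)\le x)\ge e^{-h}$, then $E\,d_{3k}^2(G_K)\le Ce^{3h}x^2$.*

PROOF OF LEMMA 2. Write $G_K=K^{1/2}g$ with $g$ standard normal, and let $S=\{z:d_k(K^{1/2}z)\le x\}$. Fix a unit vector $u$. By Fubini's theorem, some line parallel to $u$ meets $S$ in a set of one-dimensional Gaussian measure at least $e^{-h}$. That set has Lebesgue measure at least $\sqrt{2\pi}\,e^{-h}$, so it contains two points at distance at least $2e^{-h}$. Applying (4.1) to their difference gives $d_{2k}(K^{1/2}u)\le e^hx$.

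This holds for every $u$. With $\Delta=\operatorname{dist}(g,S)$, we obtain
$$
d_{3k}(G_K)\le x+e^hx\Delta .
$$
By the Poincaré inequality, $\operatorname{Var}\Delta\le1$. Since $P(\Delta=0)\ge e^{-h}$, we have $e^{-h}(E\Delta)^2\le\operatorname{Var}\Delta$. Hence $E\Delta^2\le1+e^h$, and the claim follows. $\square$

The factor exponential in $h$ can be removed when the covariance is generated by the columns of $X$. We reduce the vector to one that depends on only $O(k\ell(k))$ independent coefficients, and then use concentration in Hamming distance.

**Lemma 3.** *Let $K=K(v)$, let $k$ be a positive integer and let $1\le h\le k/\ell(k)$. If $P(d_k(G_K)\le x)\ge e^{-h}$, then*
$$
P(d_{Ck}(G_K)>Cx)\le e^{-h}
$$
*for an absolute constant $C$.*

PROOF OF LEMMA 3. We may assume $k<p$. We may also assume $x>0$, since the case $x=0$ follows by letting $x\downarrow0$. Put $D=k\ell(k)$ and $\lambda=x^2/D$. Then $h\le k\le D$ and $hD\le k^2$.

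*Step 1: effective dimension.* We weigh the number of models against a small ball probability, as is done for networks in [13]. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K$, padded with zeros, and put $a_i=(\mu_{i+k}/\lambda)\wedge1$.

If $|I|\le k$, the $i$th eigenvalue of $(\mathrm I-H_I)K(\mathrm I-H_I)$ is at least $\mu_{i+k}$, by interlacing. Since $\log(1+2a)\ge a$ on $[0,1]$,
$$
P\big(\|(\mathrm I-H_I)G_K\|^2\le x^2\big)\le e^DE\exp\Big(-\sum_ia_ig_i^2\Big)\le\exp\Big(D-\frac12\sum_ia_i\Big).
$$
There are at most $e^D$ such sets $I$. The hypothesis therefore gives $\sum_ia_i\le4D+2h$, and so
$$
\sum_i\Big(\frac{\mu_i}\lambda\wedge1\Big)\le k+4D+2h\le7D. \tag{4.5}
$$

*Step 2: sparsification.* Use the ridge normalization $u_j=\sqrt{v_j}\,(K+\lambda\mathrm I)^{-1/2}X_j$, familiar from column sampling [7]. Then $\sum_ju_ju_j'\preceq\mathrm I$, and $\sum_j\|u_j\|^2\le7D$ by (4.5). By (S), there is a matrix $\tilde K=\sum_{j\in J}w_jv_jX_jX_j'$ with $|J|\le CD$ and
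$$
-\tfrac12(K+\lambda\mathrm I)\preceq\tilde K-K\preceq\tfrac12(K+\lambda\mathrm I).
$$
In particular, $K-2\tilde K\preceq\lambda\mathrm I$ and $\tilde K-2K\preceq\lambda\mathrm I$. Let $R$ and $\tilde R$ be the positive parts of these two symmetric matrices. Then
$$
K\preceq2\tilde K+R,\qquad \tilde K\preceq2K+\tilde R. \tag{4.6}
$$

The $i$th eigenvalue of $R$ is at most $\mu_i\wedge\lambda$, so $\operatorname{tr}R\le7x^2$. The matrix $\tilde R$ has at most $|J|$ positive eigenvalues, so $\operatorname{tr}\tilde R\le Cx^2$. Both operator norms are at most $\lambda\le x^2/h$. Gaussian concentration now gives
$$
P(\|G_R\|>Cx)\le e^{-3h},\qquad P(\|G_{\tilde R}\|>Cx)\le e^{-3h}. \tag{4.7}
$$

*Step 3: concentration.* Represent $G_{2K+\tilde R}$ as the independent sum $\sqrt2\,G_K+G_{\tilde R}$. The hypothesis and (4.7) give $P(d_k(G_{2K+\tilde R})\le Cx)\ge e^{-2h}$. By (4.3) and (4.6),
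$$
P\big(d_{2k}(G_{\tilde K})\le C_1x\big)\ge e^{-4h}. \tag{4.8}
$$

Write $G_{\tilde K}=\sum_{j\in J}\sqrt{w_jv_j}\,g_jX_j$. Apply the bounded differences inequality to the Hamming distance from $(g_j)_{j\in J}$ to the event in (4.8). With probability at least $1-e^{-3h}$, this distance is at most
$$
\sqrt{2h|J|}+\sqrt{3h|J|/2}\le Ck .
$$
Changing one $g_j$ changes $G_{\tilde K}$ by a multiple of one column. Hence $P(d_{C_2k}(G_{\tilde K})>C_1x)\le e^{-3h}$.

Adding an independent $G_R$ to $\sqrt2\,G_{\tilde K}$ and using (4.7), we get $P(d_{C_2k}(G_{2\tilde K+R})>C_3x)\le2e^{-3h}$. Finally, (4.2) and (4.6) yield
$$
P(d_{2C_2k}(G_K)>C_3x)\le4e^{-3h}\le e^{-h}.\qquad\square
$$

The tail condition enters only in the next lemma.

**Lemma 4.** *Let $\Pi\in\mathcal P(q,A)$ and $h\ge1$. If $\Pi(f_k(v)\le y)\ge e^{-h}$, then for every integer $m\ge1$,*
$$
\Pi\big(f_{m(4k+10h)}(v)>Cm^{-\alpha}y\big)\le e^{-h}.
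$$

PROOF OF LEMMA 4. We first transfer (2.1) to $v_j$. Let $\psi(z)=E(\theta_j^2\wedge z)$ and $\chi(z)=E(v_j\wedge z)$. Then $E(g_j^2\wedge1)\,\chi\le\psi\le\chi$, the upper bound by Jensen's inequality. For $u\ge1$, condition (2.1) gives
$$
\psi(uz)=u\int_0^z\Pi(\theta_j^2>uw)\,dw\ge A^{-1}u^{1-q/2}\psi(z).
$$
Thus $\chi(uz)\ge cu^{1-q/2}\chi(z)$. In particular $\chi(u_0z)\ge2\chi(z)$ for a constant $u_0$, and so
$$
z\,\Pi(v_j>z)\le\chi(z)\le\chi(u_0z)-\chi(z)\le u_0z\,\Pi(v_j>z).
$$
Combining these bounds, we find $c_1>0$ such that
$$
\Pi(v_j>uz)\ge c_1u^{-q/2}\,\Pi(v_j>z),\qquad z>0,\ u\ge1.
$$
Take $u=(c_1m)^{2/q}$. Then
$$
\Pi(v_j/u>z)\ge m^{-1}\Pi(v_j>z),\qquad z>0, \tag{4.9}
$$
and this inequality is trivial if $u<1$.

Give each coordinate an independent label, uniform on $\{1,\dots,m\}$. Let $w^{(i)}$ agree with $v$ on the coordinates labeled $i$ and vanish elsewhere. The coordinates of $w^{(i)}$ are independent, and by (4.9) they are stochastically smaller than those of $v/u$. Coupling coordinatewise on an enlarged probability space, we obtain vectors $v^{(i)}$, each distributed as $v$, with $w^{(i)}\le v^{(i)}/u$. Hence
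$$
v\le u^{-1}\sum_{i=1}^mv^{(i)} .
$$
No independence among the $v^{(i)}$ will be needed.

Apply (T) to the closed set $S=\{f_k\le y\}$, and put $N_i=N(v^{(i)})$. There are $a^{(i)},\tilde a^{(i)}\in S$ and a nonnegative vector $z^{(i)}$ with at most $N_i$ nonzero coordinates such that
$$
v^{(i)}\le a^{(i)}+\tilde a^{(i)}+z^{(i)} .
$$
We have $f_{N_i}(z^{(i)})=0$, and each $f_k$ is positively homogeneous of degree one. Put $\bar N=m^{-1}\sum_iN_i$. For every realization, (4.4) and (4.2) give
$$
f_{2m(2k+\bar N)}(v)\le2my/u=Cm^{-\alpha}y .
$$
By convexity and (T), $E\,2^{\bar N}\le e^{2h}$. Therefore $P(\bar N>5h)\le e^{2h}2^{-5h}\le e^{-h}$. $\square$

**Lemma 5.** *Let $\Pi\in\mathcal P(q,A)$, let $k,m$ be positive integers and let $h\ge1$. If $\Pi(d_k(X\theta)\le x)\ge e^{-h}$, then*
$$
\Pi\big(d^2_{Cm(k+h)}(X\theta)>Ce^{7h}m^{-\alpha}x^2\big)\le2e^{-h}. \tag{4.10}
$$
*If in addition $h\le k/\ell(k)$, then*
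$$
\Pi\big(d^2_{Cmk}(X\theta)>Cm^{-\alpha}x^2\big)\le e^{-2k}+e^{-mh}. \tag{4.11}
$$

PROOF OF LEMMA 5. Let $V$ be the set of $v$ for which $P(d_k(G_{K(v)})\le x)\ge e^{-2h}$. Then $\Pi(v\in V)\ge e^{-h}-e^{-2h}\ge e^{-2h}$.

By Lemma 2, $f_{3k}\le Ce^{6h}x^2$ on $V$. Lemma 4, with $2h$ in place of $h$, shows that $f_{m(12k+20h)}(v)\le Ce^{6h}m^{-\alpha}x^2$ except with probability $e^{-2h}$. Markov's inequality, conditionally on $v$, gives (4.10).

Suppose now that $h\le k/\ell(k)$. Since $\ell$ is nonincreasing, Lemma 3 applies on $V$ with the pair $(2k,2h)$. It gives $P(d_{Ck}(G_{K(v)})\le Cx)\ge e^{-1}$. Lemma 2 with $h=1$ then gives $f_{C_1k}\le C_1x^2$ on $V$.

Since $\Pi(v\in V)\ge e^{-2k}$, we may apply Lemma 4 with $2k$ in place of $h$. Except with probability $e^{-2k}$,
$$
f_{k_1}(v)\le C_2m^{-\alpha}x^2,\qquad k_1=C_2mk,
$$
where $C_2$ is a positive integer. For such $v$, Markov's inequality gives
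$$
P\big(d_{k_1}^2(G_{K(v)})\le2C_2m^{-\alpha}x^2\big)\ge\tfrac12\ge e^{-mh}.
$$
Also $mh\le k_1/\ell(k_1)$. Lemma 3 with the pair $(k_1,mh)$ yields (4.11). $\square$

PROOF OF THEOREM 1. Abbreviate $d_k=d_k(X\theta)$ and $h(k)=k/\ell(k)$. We may assume $h(k_0)\ge1$, since otherwise the bound is trivial.

Fix $k=2^ik_0\le p$, and let $x_k$ be the smallest $x$ with $\Pi(d_k\le x)\ge e^{-h(k)}$. Then $\Pi(d_k<x_k)\le e^{-h(k)}$. Apply (4.11) with $x=x_k$ and $h=h(k)$ to each power of two $m\le p/k$. There are at most $2\ell(k)\le2k$ such values, and for larger $m$ we have $d_{mk}=0$. Thus, for a constant $C_1\ge1$,
$$
d^2_{C_1mk}\le C_1m^{-\alpha}d_k^2\qquad\text{for all }m\in\{1,2,4,\dots\}, \tag{4.12}
$$
except on an event of probability at most
$$
e^{-h(k)}+2ke^{-2k}+\sum_{j\ge0}e^{-2^jh(k)}\le Ce^{-h(k)} .
$$
Since $h(2k)\ge2h(k)$, the sum of these bounds over $i$ is at most $Ce^{-h(k_0)}$. For $k>p$, (4.12) is trivial.

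Suppose that (4.12) holds for all $k=2^ik_0$. Given $l\ge k\ge k_0$, choose $\bar k=2^ik_0\in[k,2k)$. If $l<C_1\bar k$, the claim follows from $d_l\le d_k$. Otherwise choose a power of two $m$ with $C_1m\bar k\le l<2C_1m\bar k$. Then $m>l/(4C_1k)$, and
$$
d_l^2\le C_1m^{-\alpha}d_{\bar k}^2\le C(k/l)^\alpha d_k^2 .\qquad\square
$$

**5. Proof of Theorem 2.** Write $\lambda=\tau\sigma^2$, $s=s_\tau(\theta)$ and $d_k=d_k(X\theta)$. The function $\phi$ is nondecreasing and subadditive, and $\phi(mk)\le m\phi(k)$ for $m\ge1$. By the definition of the oracle,
$$
r_\tau^2(\theta)=d_s^2+\lambda\phi(s)\le d_k^2+\lambda\phi(k)\qquad\text{for all real }k\ge1. \tag{5.1}
$$

For (ii) we use the usual passage from a polished tail to the EBR; see [13, Section 3.3]. Work on the event of Theorem 1. Choose a constant $m\ge1$ with $Cm^{-\alpha}\le1/2$, and put $k=s\vee k_0$. By (5.1),
$$
r_\tau^2(\theta)\le\tfrac12d_k^2+m\lambda\phi(k)\le\tfrac12r_\tau^2(\theta)+m\lambda\phi(k).
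$$
This proves (ii) with $t_0=2m$.

For (i), fix $h\ge1$ and let $C_1\ge1$ be the constant in (4.10). Let $m$ be the smallest positive integer with $C_1e^{7h}m^{-\alpha}\le1/4$, and put $T=C_1m(1+h)$. Then $2T\le e^{C_2h}$.

For $1\le j\le p$, let $x_j$ be the smallest $x$ with $\Pi(d_j\le x)\ge e^{-h}$. Since $x_p=0$, there is a smallest $k\ge1$ with $x_k^2\le4T\lambda\phi(k)$. This $k$ is deterministic, and $C_1m(k+h)\le Tk$. By (4.10) and (5.1), with probability at least $1-2e^{-h}$,
$$
r_\tau^2(\theta)\le d_{Tk}^2+T\lambda\phi(k)\le\tfrac14x_k^2+T\lambda\phi(k)\le2T\lambda\phi(k). \tag{5.2}
$$
If $k\ge2$, then with probability at least $1-e^{-h}$,
$$
d_{k-1}^2\ge x_{k-1}^2>4T\lambda\phi(k-1)\ge2T\lambda\phi(k).
$$
Together with (5.1) and (5.2), this forces $s\ge k$. If $k=1$, then $s\ge k$ always holds. In either case (5.2) gives $b_\tau(\theta)\le2T\tau$.

We have shown that $\Pi(b_\tau(\theta)>\tau e^{C_2h})\le3e^{-h}$ for $h\ge1$. For $0\le h<1$ this is trivial, so (i) holds with $c=1/C_2$. $\square$

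PROOF OF COROLLARY 1. Choose $t\ge t_0$ with $3t^{-c}\le\epsilon$, and take the constant $M$ that (1.1) provides for $\Theta_{\rm eb}(\tau t,\tau)$. Then $\mathcal D\subseteq\{b_\tau>\tau t\}$, and both bounds follow from Theorem 2. The EBMA case is identical. $\square$

**6. Proof of Theorem 3.** Assume (a), and put $\psi(z)=E(\xi^2\wedge z)$. Its right derivative is $\psi'(z)=P(\xi^2>z)$, and for some $A\ge2$ we have $z\psi'(z)\le\psi(z)\le Az\psi'(z)$. Integration gives $\psi(uz)\ge u^{1/A}\psi(z)$ for $u\ge1$. Hence
$$
P(\xi^2>uz)\ge\frac{\psi(uz)}{Auz}\ge A^{-1}u^{1/A-1}P(\xi^2>z).
$$
Thus $\Pi_a\in\mathcal P(2-2/A,A)$ for every $a$, and (b) follows from Theorem 2(i). Statement (b) implies (c) by (1.1), and (c) implies (d).

It remains to show that (d) fails when (a) fails. We use the standard reduction to testing [11, 12]. Suppose that (d) holds with constant $L$, and that the ratio in (a) tends to infinity along a sequence of values $x$. That ratio is at most $1/P(|\xi|>x)$, and $\xi$ has unbounded support, so $x\to\infty$. Along the sequence,
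$$
\nu=x^{-2}E\big[\xi^2\mathbf 1\{|\xi|\le x\}\big]\to0,\qquad P(|\xi|>x)=o(\nu).
$$

Fix $N>\max(16L^2,32)$. Put $p=\lceil N/\nu\rceil$ and $a^2=(\log p)/(2x^2)$. Let $\theta\sim\Pi_a$ and $\bar\theta_j=\theta_j\mathbf 1\{|\theta_j|\le ax\}$. Since $pP(|\xi|>x)\to0$, we have $\bar\theta=\theta$ with probability tending to one. The variable $\|\bar\theta\|^2/(ax)^2$ has mean $p\nu\to N$ and variance at most $p\nu$. By Chebyshev's inequality,
$$
\Pi_a\big(\|\theta\|^2<\tfrac N4\log p\big)\le4/N+o(1)\le1/8+o(1). \tag{6.1}
$$

Let $Q$ be the law of $\bar\theta+\varepsilon$, and let $\bar\theta^*$ be an independent copy of $\bar\theta$. We have $|\bar\theta_1\bar\theta_1^*|\le\frac12\log p$ and $\cosh z\le1+z^2e^{|z|}$. By symmetry,
$$
E_0\Big(\frac{dQ}{dP_0}\Big)^2=\big(E\cosh(\bar\theta_1\bar\theta_1^*)\big)^p\le\exp\big(p^{3/2}\nu^2\log^2p\big)\to1 .
$$
So the total variation distance between $P_0$ and $\int P_\theta\,d\Pi_a$ tends to zero.

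For each fixed $p$, letting the scale tend to zero in the coverage requirement of (d) shows that $\hat B$ meets the unit ball with $P_0$-probability at least $3/4$. Also $r^2(0)=\log(ep)$. The event
$$
\hat B\subseteq B\big(0,\,1+2L\sqrt{\log(ep)}\big)
$$
therefore has $P_0$-probability at least $1/2$, and so probability at least $1/2-o(1)$ under the mixture. By (6.1) and the choice of $N$,
$$
\int P_\theta(\theta\notin\hat B)\,d\Pi_a(\theta)\ge3/8-o(1).
$$
This contradicts (d). $\square$

**7. Proof of Theorem 4.** Let $\varrho(\theta)=(\mathrm I-H_{I_o^\tau(\theta)})X\theta$, and put
$$
\mathsf B=E\|\varrho(\theta)\|^2,\qquad \mathsf P=\tau\sigma^2E\,\phi(s_\tau(\theta)).
$$
We must show that $\sup\mathsf B/\mathsf P=(1-2^{-\alpha})^{-1}$.

*Upper bound.* The map $\varrho$ is odd, and it is bounded because $r_\tau^2\le\tau\sigma^2p$. Let $\theta^{(1)},\theta^{(2)}$ be independent copies of $\theta$. By stability, $\tilde\theta=2^{-1/q}(\theta^{(1)}+\theta^{(2)})$ is distributed as $\theta$. Using the union of the two oracle models in (5.1),
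$$
r_\tau^2(\tilde\theta)\le2^{-2/q}\|\varrho(\theta^{(1)})+\varrho(\theta^{(2)})\|^2+\tau\sigma^2\big[\phi(s_\tau(\theta^{(1)}))+\phi(s_\tau(\theta^{(2)}))\big].
$$
The cross term has mean zero. Taking expectations gives $\mathsf B+\mathsf P\le2^{-\alpha}\mathsf B+2\mathsf P$, which is the upper bound.

*Lower bound.* We construct a design in which one column can represent a whole block of large coefficients. Normalize $\xi_j$ so that $P(|\xi_j|>x)\sim x^{-q}$. For an integer $N\ge2$, let $n=N^2$ and $\eta_j=N^{-1/2-1/q}\xi_j$, $j\le n$. For fixed $x>0$, as $N\to\infty$,
$$
\frac1N\#\{j:|\eta_j|>xN^{-1/2}\}\to x^{-q},\qquad
\sum_j\eta_j^2\mathbf 1\{|\eta_j|\le xN^{-1/2}\}\to\frac{x^{2-q}}\alpha
$$
in probability. Indeed, the means converge to these limits and the variances are $O(1/N)$.

Let $W(y)$ be the sum of the $\eta_j^2$ after the $\lfloor yN\rfloor$ largest are removed. Taking $x$ on either side of $y^{-1/q}$ gives
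$$
W(y)\to y^{-\alpha}/\alpha\quad\text{in probability, for every }y>0. \tag{7.1}
$$
For the identity design $W(y)=d^2_{yN}(\eta)$, so (7.1) also shows that the exponent in Theorem 1 is optimal.

Fix $\lambda>(1-2^{-\alpha})/\alpha$, and let $Q_N=\min_{k\in\mathbb N}\{W(k)+\lambda k\}$. The sequence $k^{-\alpha}/\alpha+\lambda k$, $k\ge1$, is strictly increasing. By (7.1) and $W\ge0$, the event $\Omega_N$ that $k=1$ is the unique minimizer has probability tending to one. Moreover,
$$
Q_N\le\lambda+\sum_j\big(\eta_j^2\wedge(\lambda/N)\big),
$$
and the right side has bounded mean and variance. Hence $Q_N$ is uniformly integrable. With Fatou's lemma, this gives
$$
E\,Q_N\to\frac1\alpha+\lambda,\qquad\liminf_{N\to\infty}E[W(1)\mathbf 1_{\Omega_N}]\ge\frac1\alpha. \tag{7.2}
$$

Now fix $N$. Let $X$ consist of the $n$ coordinate vectors, followed by a finite $\delta$-net of the set of unit vectors with at most $N$ nonzero coordinates, chosen within that set. Give the additional columns scale $a_j=0$, so that $\theta=(\eta,0)$ and $X\theta=\eta$. Choose $\sigma$ so that $\tau\sigma^2\phi(1)=\lambda$.

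A combination of $k$ columns has at most $kN$ nonzero coordinates, so $d_k^2(\eta)\ge W(k)$. Conversely, split the largest $kN\wedge n$ coordinates of $\eta$ into blocks of size $N$, and approximate each block by a multiple of a net vector. This shows that $d_k^2(\eta)\to W(k)$ as $\delta\to0$. At the same time $p\to\infty$, so $\tau\sigma^2\phi(k)\to\lambda k$ for each $k\le n$.

The oracle has at most $n$ elements and $r_\tau^2(\theta)\le\lambda n$. Thus $r_\tau^2(\theta)\to Q_N$ boundedly, and on $\Omega_N$ we have $\|\varrho(\theta)\|^2\to W(1)$. Consequently, as $\delta\to0$,
$$
\mathsf B+\mathsf P\to E\,Q_N,\qquad\liminf\mathsf B\ge E[W(1)\mathbf 1_{\Omega_N}].
$$
Letting $N\to\infty$ and using (7.2), we obtain $\sup\mathsf B/\mathsf P\ge1/(\alpha\lambda)$. Letting $\lambda\downarrow(1-2^{-\alpha})/\alpha$ completes the proof. $\square$
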